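\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bphi}{\bar\phi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{What a Bit Is Worth: The Exchange Rate Between\\ Precision and Batch Size in Deep Backpropagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-precision backpropagation adds noise to the gradient, and a larger mini-batch can average this noise away. \citet{liu} price one bit at no more than a fourfold increase in batch size. We determine the best price that any quantizer can offer in a wide network with $n$ orthogonal layers. When samples are quantized separately with $B$ bits per coordinate, \textbf{a batch of $b$ samples is worth $b\,(1-4^{-B})^n$ full-precision samples}. Removing one bit therefore raises the required batch multiplier to at least its \emph{fourth power}. The lower bound covers biased, correlated, vector and interactive quantizers, and it is attained. When samples may pool their bits, the factor $(1-4^{-B})^n$ is replaced by its concave envelope, and going below about $\frac12\log_2(n\ln n)$ bits saves no traffic. With sample-dependent Jacobians, both laws hold up to a constant factor for every optimizer.
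\end{abstract}

\section{Introduction}

Stochastic rounding (SR) keeps a low-precision backward pass unbiased, so its errors shrink when samples are averaged. This makes batch size a possible substitute for precision. \citet{liu} show that the rounding variance of one weight-gradient product is $O(4^{-p}/b)$, for $p$ mantissa bits and batch size $b$. They conclude that a batch at most four times larger pays for the loss of one bit.

A backward pass, however, is a chain of products, each of which rounds the noisy output of the one before. Does the fourfold rule survive this chain? If it fails for SR, can a better format, a vector quantizer, or correlated rounding restore it? And how low is it useful to push the precision?

Existing lower bounds treat a single compression \citep{safaryan}, a single product \citep{ordentlich}, or SR in a shallow model \citep{wang}. It is easy to see that independent unbiased errors compound with depth. This does not give a lower bound, because a scheme could use bias, correct one layer's error in another, or make the errors of different samples cancel.

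We answer the three questions by viewing the backward pass as a communication protocol between layers. The answers are governed by the function
\begin{equation}
\phi(B)=(1-4^{-B})^n ,
\end{equation}
where $n$ is the depth and $B$ counts all bits per coordinate. For samples quantized separately, \textbf{the batch must grow by the factor $1/\phi(B)$, and this factor suffices}. While $n4^{-B}$ is small, the excess $1/\phi(B)-1\approx n4^{-B}$ quadruples with each lost bit, which recovers the fourfold scaling. In general $(1-z)^4\ge1-4z$ gives
\begin{equation}\label{eq:fourth}
1/\phi(B-1)\;\ge\;\bigl(1/\phi(B)\bigr)^4 .
\end{equation}
Once the multiplier exceeds $4^{1/3}\approx1.6$, the next bit costs more than a factor of four.

We make the following contributions.
\begin{itemize}
\item We bound the signal that survives any $B$-bit backward pass, with the sharp base $1-4^{-B}$ (Lemmas~\ref{lem:retain} and~\ref{lem:code}). The tool is an entropy inequality on the orthogonal group (Lemma~\ref{lem:entropy}).
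\item We derive matching upper and lower bounds for mini-batch SGD. They allow any step-size schedule and any correlation between the roundings of different samples (Theorem~\ref{thm:sgd}).
\item We find the sharp law when the whole batch is encoded jointly (Theorem~\ref{thm:pool}). With sample-dependent Jacobians, it holds up to a constant even if the whole training run is encoded jointly and the optimizer is arbitrary (Theorem~\ref{thm:any}).
\item We show that floating-point SR itself violates the fourfold rule (Proposition~\ref{prop:sr}), and extend the lower bound to residual blocks and binary weights (Proposition~\ref{prop:other}).
\end{itemize}

\section{Related Works}

\subsection{Quantized Backpropagation}

\citet{chen} decompose the variance of quantized backpropagation over layers and also arrive at a factor of four per bit. Their bound involves the range of the already quantized gradients, which leaves the effect of depth implicit. \citet{oktay} observe that the variance of randomized differentiation can be exponential in depth. \citet{wang} prove matching risk bounds for SR in a two-layer linear model. For the forward pass, \citet{blumenfeld} and \citet{tarawneh} relate depth to precision through mean-field and first-order analyses. These works study particular quantizers or noise models, whereas we optimize over all quantizers.

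\subsection{Limits of Compression}

\citet{safaryan} prove that one unbiased compression has relative variance at least $1/(4^B-1)$. This is the case $n=1$ of our law. Our upper bound iterates a standard random spherical code, of the kind used for gradients by \citet{albasyoni}. \citet{ordentlich} find the optimal distortion for one matrix product. \citet{mayekar} and \citet{kim} give optimization lower bounds when each gradient is quantized once. Correlated rounding can improve on independent rounding in mean estimation \citep{suresh}, so our lower bounds allow it.

\subsection{Information Loss Along Chains}

The closest result in spirit is that of \citet{yang}. They track conditional means to show that distortion accumulates additively when Gaussian vectors are summed over a tree. We borrow the idea of tracking conditional means. In a product the loss is multiplicative, and we impose no network topology. \citet{langberg} study exact matrix chains over $\mathbb F_2$ on a line.

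Level-one inequalities on compact groups \citep{ellis}, used for communication problems about matrix products by \citet{arunachalam}, bound the squared norm of a mean matrix linearly in the number of bits. They give no contraction at the bit widths used in training. Lemma~\ref{lem:entropy} gives a contraction at every bit width. We also use the rectangle property of protocols \citep{kn} and the conditioning on earlier samples of \citet{ahlswede}.

\section{A General Framework for Low-Precision Backpropagation}

Throughout, the width is $h\ge16$, the bit width is $B\ge1$, and $hB$ is an integer. Finite width shifts the bit width slightly in our bounds, and we write
\begin{equation}
B^+=B+\frac{B}{h-1},\qquad B^-=B-\frac{2\log_2(4h)}{h-1}>0 .
\end{equation}
We denote the Haar probability measure on the orthogonal group $O(h)$ by $\mu$, and relative entropy in bits by $D(\cdot\|\cdot)$.

\subsection{The Network}\label{sec:net}

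A trainable layer $w\in\R^h$ maps a scalar input $a$ to $aw$. It is followed by $n$ frozen linear layers, which we number in the order in which the backward pass visits them. Layer $\ell$ multiplies the gradient by $U_\ell$, and $U_1,\dots,U_n$ are independent with law $\mu$. We use a linear loss with a fixed unit vector $v$, together with weight decay:
\begin{equation}\label{eq:loss}
L(w,a)=\tfrac12\|w\|^2-\ip{v}{U_1^{\top}\cdots U_n^{\top}(aw)}
=\tfrac12\|w\|^2-a\ip{x}{w},\qquad x=U_n\cdots U_1v .
\end{equation}
The backward pass has to deliver $x$. Exact gradients neither vanish nor explode, since $\|x\|=1$. The loss is $1$-smooth and bounded below, as \citet{liu} assume.

Inputs are independent signs with mean $\theta$. The mean is drawn uniformly from $\{-\tau,\tau\}$, independently of the weights, where $0<\tau<1$. The objective $f(w)=\E_aL(w,a)$ has gradient $w-\theta x$, and the sampling variance is $\sigma_S^2=1-\tau^2$.

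\subsection{Backward Passes with a Bit Budget}

\begin{definition}[\textbf{$B$-Bit Backward Pass}]\label{def:pass}
Layer $\ell$ knows $U_\ell$. All layers know $v$ and a random seed $R$ that is independent of weights and data. They write bits on a public transcript $\Pi$. The seed and the bits written so far determine whether the pass stops and which layer writes next. Each bit is a measurable function of the seed, the earlier bits and the writer's matrix. At most $nhB$ bits are written in total. The pass is \emph{sequential} if layers $1,\dots,n$ write $hB$ bits each, in this order.
\end{definition}

Arithmetic inside a layer is exact and free. The definition covers every number format and rounding rule, per-sample scales, random rotations and vector quantizers. It also covers unequal bit widths across layers and repeated sweeps through the network.

\begin{definition}[\textbf{Mini-batch SGD with Separate Passes}]\label{def:sgd}
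Sample $k$ has its own $B$-bit pass, with transcript $\Pi_k$. Its contribution $g_k$, which stands in for $a_kx$, is any function of $(a_k,\Pi_k,R)$. Starting from $w_0=0$, with any step sizes fixed in advance,
\begin{equation}
w_{t+1}=w_t-\eta_t\Bigl(w_t-\frac1b\sum_{k\in\mathrm{batch}\ t}g_k\Bigr).
\end{equation}
Different samples may follow different rules and share the seed, but they do not read each other's transcripts.
\end{definition}

Antithetic and stratified thresholds are allowed. So are samples that carry corrections for other samples, with arbitrarily large coefficients.

\subsection{Stochastic Rounding as a Special Case}

Algorithm~2 of \citet{liu}, run in a $B$-bit format, is a sequential pass whose transcript lists the quantized gradients. With exact weights it computes $\hat x_\ell=\mathbb Q(U_\ell\hat x_{\ell-1})$ from $\hat x_0=v$, where $\mathbb Q$ is elementwise SR. Its quantization variance, averaged over the weights, is $\sigma_Q^2=\E\|\hat x_n-x\|^2$.

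\begin{proposition}[\textbf{Variance of Floating-Point SR}]\label{prop:sr}
With $p\ge0$ mantissa bits and an unbounded exponent,
\begin{equation}
(1+4^{-p}/20)^n\;\le\;1+\sigma_Q^2\;\le\;(1+4^{-p}/8)^n .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:sr}. Going from $p+1$ to $p$ bits multiplies $\sigma_Q^2$ by at least $\bigl(\frac{1+4^{-p}/20}{1+4^{-p}/32}\bigr)^n$, which is unbounded in $n$. This does not conflict with the single-product bound of \citet{liu}. Rounding noise enlarges the vector that the next layer must represent, and the next step size grows with it.

\section{Convergence Analysis}

\subsection{Signal Retained by a Backward Pass}

The best estimate of $x$ from a transcript is its conditional mean. Given the transcript, the matrices remain independent, so this mean is a product of mean matrices applied to $v$. The next lemma says how many bits it takes to keep their singular values close to one.

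\begin{lemma}[\textbf{Information Cost of a Mean Matrix}]\label{lem:entropy}
Let $\nu$ be a law on $O(h)$ with $D(\nu\|\mu)<\infty$. Write the squared singular values of $\E_\nu U$ as $1-4^{-\beta_j}$, with $\beta_1\ge\dots\ge\beta_h\ge0$. Then
\begin{equation}\label{eq:entropy}
D(\nu\|\mu)\;\ge\;\sum_{j=1}^{h-1}(h-j)\,\beta_j .
\end{equation}
Consequently, if the $U_\ell$ are independent with such laws $\nu_\ell$, then
\begin{equation}\label{eq:product}
\bigl\|\E[U_n\cdots U_1v]\bigr\|^2\;\le\;\phi\Bigl(\frac{\sum_\ell D(\nu_\ell\|\mu)}{n(h-1)}\Bigr).
\end{equation}
\end{lemma}

\begin{lemma}[\textbf{Retained Signal}]\label{lem:retain}
For every $B$-bit pass and every value of the seed, $\E\|\E[x\mid\Pi]\|^2\le\phi(B^+)$.
\end{lemma}

\begin{lemma}[\textbf{A Matching Quantizer}]\label{lem:code}
There is a sequential $B$-bit pass with an output $\hat x=\hat x(\Pi,R)$ of constant norm such that $\|\hat x\|^2\le1/\phi(B^-)$, and $\E_R\hat x=x$ for all orthogonal $U_1,\dots,U_n$.
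\end{lemma}

The proofs are in Appendices~\ref{app:entropy}--\ref{app:code}. The last two lemmas identify the best possible $\sigma_Q^2$ in the convergence theorem of \citet{liu}. Any unbiased output satisfies $1=(\E\ip{\hat x}{\E[x\mid\Pi,R]})^2\le\phi(B^+)\,\E\|\hat x\|^2$. Hence, over all unbiased $B$-bit passes,
\begin{equation}
\frac1{\phi(B^+)}-1\;\le\;\inf\sigma_Q^2\;\le\;\frac1{\phi(B^-)}-1 .
\end{equation}

\subsection{Convergence Theorem}

A large per-sample variance does not by itself force slow convergence, since errors might cancel across the batch. But a sample contributes signal only through the part of $g_k$ that responds to its own input. That part also carries the sample's own sampling noise, which no other sample can cancel.

\begin{theorem}[\textbf{Effective Batch Size}]\label{thm:sgd}
Let $N=bT$. Every method in Definition~\ref{def:sgd} satisfies
\begin{equation}\label{eq:lower}
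\E\|\nabla f(w_T)\|^2\;\ge\;\Bigl(\frac1{\tau^2}+\frac{N\phi(B^+)}{\sigma_S^2}\Bigr)^{-1}.
\end{equation}
Some method in Definition~\ref{def:sgd} satisfies, for all $T$,
\begin{equation}\label{eq:upper}
\E\|\nabla f(w_T)\|^2\;\le\;\Bigl(\frac1{\tau^2}+N\phi(B^-)\Bigr)^{-1}.
\end{equation}
If each $g_k$ may use the exact $x$, the optimal value is $(1/\tau^2+N/\sigma_S^2)^{-1}$.
\end{theorem}

The proof is in Appendix~\ref{app:sgd}. It also covers momentum and iterate averaging. The expectation includes the weights and $\theta$, so for each method and each $T$ some fixed instance satisfies \eqref{eq:lower}.

The batch multiplier needed to match full precision therefore lies between $1/\phi(B^+)$ and $1/((1-\tau^2)\phi(B^-))$. Both tend to $1/\phi(B)$ for wide networks and noisy data, that is, as $h\to\infty$ and $\tau\to0$.

\subsection{Pooling Bits Across the Mini-batch}

Some quantizers mix samples, through shared dynamic scales or rotations along the batch dimension \citep{chen}. We now allow any such mixing.

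\begin{definition}[\textbf{Pooled Pass}]
A pooled $B$-bit pass for $b$ samples is a single protocol as in Definition~\ref{def:pass}, with the budget replaced by a bound of $b\cdot nhB$ on the \emph{expected} transcript length.
\end{definition}

For pooled passes we take $n\ge3$. Let $\bphi$ be the least concave majorant of $\phi$ on $[0,\infty)$. The function $\phi$ is convex up to $\log_4n$ and concave afterwards. Its tangent through the origin touches it at the positive root $B_\star$ of $4^\beta-1=n\beta\ln4$. Hence
\begin{equation}\label{eq:envelope}
\bphi(B)=\begin{cases}B\,\phi(B_\star)/B_\star,&B\le B_\star,\\ \phi(B),&B\ge B_\star.\end{cases}
\end{equation}
As $n\to\infty$, the equation for $B_\star$ gives $B_\star=\frac12\log_2(n\ln n)+o(1)$ and $\phi(B_\star)\to1$.

To separate the samples, give them orthonormal top gradients $v_1,\dots,v_b$ and orthonormal vector inputs $a_1,\dots,a_b$, all public. The trainable layer is now a matrix, and the data term of its exact mini-batch gradient is $\nabla W=\frac1b\sum_ka_k(U_n\cdots U_1v_k)^\top$.

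\begin{theorem}[\textbf{Quantization Error of Pooled Passes}]\label{thm:pool}
Let $b\le h$ and $\kappa=\bphi\bigl(Bh/(h-\frac{b+1}2)\bigr)$. Every estimate $G$ computed from the transcript and seed of a pooled $B$-bit pass satisfies
\begin{equation}
\frac{\E\|G-\nabla W\|_F^2}{\|\nabla W\|_F^2}\;\ge\;
\begin{cases}1-\kappa&\text{always},\\ 1/\kappa-1&\text{if }\E_RG=\nabla W.\end{cases}
\end{equation}
For fixed $n$ and $B$, as $h\to\infty$ with $b=o(h)$, we have $\kappa\to\bphi(B)$ and both bounds are attained in the limit.
\end{theorem}

The proof is in Appendix~\ref{app:pool}. For $B<B_\star$, an optimal scheme discards samples at random and sends the remaining fraction $B/B_\star$ at $B_\star$ bits. Pooling thus avoids the exponential cost, but it can do no better than return to a smaller batch at higher precision.

\subsection{Arbitrary Optimizers}

If all samples share their Jacobians, an unrestricted method can transmit the frozen weights once and stop backpropagating. This is why Theorem~\ref{thm:sgd} concerns SGD. The restriction is unnecessary when the Jacobians depend on the sample.

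Give each of $N$ independent samples its own Haar matrices $U^{(k)}=(U^{(k)}_1,\dots,U^{(k)}_n)$, and hence its own $x_k$. Its input is a sign with $\E[a_k\mid U^{(k)}]=\ip{\vartheta}{x_k}$, where $\|\vartheta\|\le1$ is unknown. The loss \eqref{eq:loss} then has population gradient $\nabla f(w)=w-\vartheta/h$. In a pooled pass, layer $\ell$ knows $U_\ell^{(1)},\dots,U_\ell^{(N)}$.

\begin{theorem}[\textbf{Lower Bound for Every Optimizer}]\label{thm:any}
Let $\Pi$ be a pooled $B$-bit pass for all $N$ samples, and let $w$ be any function of $(\Pi,R,a_1,\dots,a_N)$. For some $\vartheta$,
\begin{equation}
\E\|\nabla f(w)\|^2\;\ge\;\frac1{8N\bphi(B^+)+2h^2}.
\end{equation}
If $\Pi$ consists of a separate $B$-bit pass on each $U^{(k)}$, the bound holds with $\phi$ in place of $\bphi$. For every $\vartheta$, SGD achieves error at most $1/(N\phi(B^-))$ with separate passes, and at most $(1+o(1))/(N\bphi(B))$ with a pooled pass. The $o(1)$ term vanishes as $h\to\infty$, uniformly in $N$.
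\end{theorem}

The proof is in Appendix~\ref{app:any}. Since one protocol spans the whole run, the first bound covers error feedback across steps, precision schedules and entropy coding. The output may come from Adam or any other rule.

\subsection{Residual Blocks and Binary Weights}

The loss of signal does not rely on real-valued weights. In residual networks it depends on the share of the gradient that passes through each branch. A high-precision residual stream that accumulates quantized branch outputs is a function of the transcript, so it costs nothing in our model.

\begin{proposition}[\textbf{Other Layers}]\label{prop:other}
Let $x=J_n\cdots J_1v$, where the $J_\ell$ are independent and layer $\ell$ knows $J_\ell$. Every sequential $B$-bit pass satisfies $\E\|\E[x\mid\Pi]\|^2\le\kappa$ for every seed, in the following cases.
\begin{enumerate}
\item[(a)] $J_\ell=\sqrt{1-\lambda_\ell}\,I+\sqrt{\lambda_\ell}\,U_\ell$ with $\lambda_\ell\in[0,1]$, and $\kappa=\prod_\ell(1-\lambda_\ell4^{-B^+})$.
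\item[(b)] $J_\ell$ has independent uniform entries $\pm h^{-1/2}$, $v=h^{-1/2}(1,\dots,1)$, and $\kappa=(1-4^{-B}+4h^{-1/4})^n$.
\end{enumerate}
In both cases \eqref{eq:lower} holds for sequential passes, with $\kappa$ in place of $\phi(B^+)$. In case (a), some unbiased sequential pass has $\E\|\hat x\|^2\le\prod_\ell\bigl(1+\lambda_\ell/(4^{B^-}-1)\bigr)$.
\end{proposition}

The proof is in Appendix~\ref{app:other}.

\section{Practical Implications}

\begin{table}[h]
\centering
\caption{Optimal batch multipliers in the wide limit, computed from the formulas above.}
\label{tab}
\begin{tabular}{rccccccc}
\toprule
&\multicolumn{3}{c}{Separate passes, $1/\phi(B)$}&\multicolumn{3}{c}{Pooled pass, $1/\bphi(B)$}&\\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
Depth $n$&$B=4$&$B=3$&$B=2$&$B=4$&$B=3$&$B=2$&$B_\star$\\
\midrule
8&1.03&1.13&1.68&1.03&1.13&1.61&2.4\\
32&1.13&1.66&7.89&1.13&1.49&2.24&3.7\\
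128&1.65&7.51&$3.9\times10^3$&1.41&1.89&2.83&4.9\\
512&7.42&$3.2\times10^3$&$2.2\times10^{14}$&1.70&2.27&3.40&6.0\\
\bottomrule
\end{tabular}
\end{table}

\subsection{How Many Bits a Larger Batch Can Buy}

The fourfold rule suggests that a batch multiplier $M>1$ buys $\frac12\log_2M$ bits. For separate passes, Theorem~\ref{thm:sgd} requires $M\phi(B^+)\ge1$, and hence
\begin{equation}
B^+\;\ge\;\tfrac12\log_2n-\tfrac12\log_2\ln M .
\end{equation}
The gain is only doubly logarithmic in $M$. At depth $128$, moving from three bits to two costs a factor of about $500$ (Table~\ref{tab}).

\subsection{Choosing the Precision}

The traffic per effective sample is proportional to $B/\phi(B)$ for separate passes and to $B/\bphi(B)$ for pooled ones. Both are minimized at $B_\star$. Below this width, lowering the precision and enlarging the batch saves no traffic. For residual networks, Proposition~\ref{prop:other}(a) shows that the relevant depth is $\sum_\ell\lambda_\ell$. This can be far smaller than $n$, which is consistent with the mild costs that \citet{liu} measure on residual architectures.

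\section{Conclusion}

The best exchange rate between precision and batch size depends on depth. Separately quantized samples retain the fraction $(1-4^{-B})^n$ of their value, and jointly quantized samples retain its concave envelope. The fourfold scaling is the first-order term of the first law. Beyond that regime, no per-sample format or rounding rule can restore it.

\section*{Limitations}

\begin{itemize}
\item \textbf{Instances.} The lower bounds use random linear layers. They limit any guarantee that covers these networks, but a trained network may be easier. We report no experiments.
\item \textbf{Model.} Backward messages depend on Jacobians, earlier messages and random bits. Methods that use high-precision forward signals as a side channel, such as forward-mode differentiation, are not covered. We count transmitted bits, not arithmetic, and the matching quantizer has an exponentially large codebook.
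\item \textbf{Range of tightness.} Theorem~\ref{thm:sgd} gives no information in the limit of zero sampling noise. Theorem~\ref{thm:any} is tight up to a constant only when the effective sample size is at least of order $h^2$. Proposition~\ref{prop:other}(b) is informative only at very large widths.
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{prop:sr}}\label{app:sr}
\begin{proof}
Let $\Delta=2^{-p}$, and let $V(z)=(z-z_-)(z_+-z)$ be the variance of SR at $z$, where $z_\pm$ are the neighboring grid points. Given $\hat x_{\ell-1}$, the vector $Y=U_\ell\hat x_{\ell-1}$ is uniform on a sphere, and
\[
\E[\|\hat x_\ell\|^2\mid Y]=\|Y\|^2+\sum_iV(|Y_i|).
\]
Unbiasedness gives $1+\sigma_Q^2=\E\|\hat x_n\|^2$. Each $|Y_i|$ has a nonincreasing density, so its law is a mixture of uniform laws on intervals $[0,t]$. It therefore suffices to show
\[
\frac1{20}\;\le\;\frac{3}{\Delta^2t^3}\int_0^tV\;\le\;\frac18\qquad\text{for all }t>0 .
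\]
Since $V(2z)=4V(z)$, we may take $t=1+y$ with $y\in[0,1]$. Summing over the intervals $[2^{-j},2^{1-j}]$ gives $\int_0^1V=\sum_{j\ge1}8^{-j}\Delta^2/6=\Delta^2/42$. If $u$ is the fractional part of $y/\Delta$, then
\[
\int_1^{1+y}V=\frac{\Delta^2y}6-\frac{\Delta^3}6\,u(1-u)(1-2u),\qquad|u(1-u)(1-2u)|\le\frac1{10}.
\]
The ratio to be bounded is thus $A(y)/(1+y)^3$, where $A(y)\ge\frac1{14}$ and $|A(y)-\frac1{14}-\frac y2|\le\frac\Delta{20}$.

For $y\le0.1$, the lower bound follows from $\frac1{14}\ge1.1^3/20$. On $[0.1,1]$, the affine function $\frac1{14}+\frac y2-\frac1{20}$ exceeds the convex function $(1+y)^3/20$ at both endpoints, hence throughout.

For the upper bound with $\Delta\le\frac12$, we have $A(y)\le\frac1{10}+\frac y2\le(1+3y+3y^2)/8$. The last difference is $\frac1{40}-\frac y8+\frac{3y^2}8\ge\frac1{40}-\frac1{96}>0$. For $\Delta=1$ we have $V(z)\le z^2/8$ pointwise, since $z^2-8(z-1)(2-z)=(3z-4)^2$.
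\end{proof}

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}
\begin{proof}
Let $\psi(m)=-\frac12\log_2(1-\|m\|^2)$. This function is convex on the unit ball, and $\psi(m)=\beta$ exactly when $\|m\|^2=1-4^{-\beta}$.

\paragraph{Step 1: The sphere.}
Let $\mathsf u$ be uniform on the unit sphere of $\R^{d+1}$, where $d\ge1$. We claim that every law $\zeta$ on this sphere with mean $m$ satisfies
\begin{equation}\label{eq:sphere}
D(\zeta\|\mathsf u)\ge d\,\psi(m).
\end{equation}
Put $s=\|m\|$. The case $s=0$ is trivial. If $s=1$, then $\zeta$ is a point mass and both sides are infinite. Otherwise consider the classical Jacobian of a conformal map of the sphere,
\[
q(y)=(1-s^2)^{d/2}\,(1-\ip my)^{-d}.
\]
Under $\mathsf u$, the variable $t=\ip my/s$ has density proportional to $(1-t^2)^{d/2-1}$. The bijection $t'=(t-s)/(1-st)$ of $(-1,1)$ satisfies
\[
(1-t'^2)^{d/2-1}\,dt'=(1-s^2)^{d/2}(1-st)^{-d}(1-t^2)^{d/2-1}\,dt ,
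\]
so $\int q\,d\mathsf u=1$. Nonnegativity of $D(\zeta\|q\mathsf u)$ and Jensen's inequality now give
\[
D(\zeta\|\mathsf u)\ge\E_\zeta\log_2q\ge\tfrac d2\log_2(1-s^2)-d\log_2(1-s^2)=d\,\psi(m).
\]

\paragraph{Step 2: The orthogonal group.}
Let $e_1,\dots,e_h$ be the right singular vectors of $\E_\nu U$, and put $y_j=Ue_j$. Then $\psi(\E_\nu y_j)=\beta_j$. Under $\mu$, given $y_{<j}$, the vector $y_j$ is uniform on the unit sphere of their orthogonal complement. This sphere has dimension $h-j$. The chain rule, \eqref{eq:sphere} and convexity of $\psi$ give
\[
D(\nu\|\mu)\ge\sum_{j<h}(h-j)\,\E_\nu\psi\bigl(\E_\nu[y_j\mid y_{<j}]\bigr)\ge\sum_{j<h}(h-j)\beta_j .
\]

\paragraph{Step 3: Products.}
The first term of \eqref{eq:entropy} gives $\|\E U_\ell\|_{\rm op}^2\le1-4^{-D(\nu_\ell\|\mu)/(h-1)}$. By independence, the mean of the product is the product of the means. Concavity of $\beta\mapsto\ln(1-4^{-\beta})$ then yields \eqref{eq:product}.
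\end{proof}

\section{Proof of Lemma~\ref{lem:retain}}\label{app:retain}
\begin{proof}
Fix the seed and a transcript $\pi$ of positive probability. Each bit of $\pi$ constrains only the matrix of its writer. Hence $\{\Pi=\pi\}$ is a product set $S_1\times\dots\times S_n$. Given $\Pi=\pi$, the matrices are independent with laws $\nu_\ell=\mu(\cdot\mid S_\ell)$, and
\begin{equation}\label{eq:rect}
\sum_\ell D(\nu_\ell\|\mu)=\sum_\ell\log_2\frac1{\mu(S_\ell)}=\log_2\frac1{\Pr(\Pi=\pi)}=:\Lambda(\pi).
\end{equation}
By \eqref{eq:product}, $\|\E[x\mid\Pi]\|^2\le F(\Lambda)$, where $F(z)=\phi\bigl(z/(n(h-1))\bigr)$.

Let $C=nhB$, so that $F(C)=\phi(B^+)$. The function $\log_2F$ is concave, and its derivative at $C$ is
\[
\gamma=\frac2{(h-1)(4^{B^+}-1)}\in(0,1).
\]
Thus $F(\Lambda)\le F(C)\,2^{\gamma(\Lambda-C)}$. The transcripts form a prefix-free set of strings of length at most $C$. The number with positive probability is $\E2^\Lambda$, so $\E2^\Lambda\le2^C$. Jensen's inequality gives $\E F(\Lambda)\le F(C)(\E2^{\Lambda-C})^\gamma\le F(C)$.
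\end{proof}

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
\begin{proof}
The seed gives each layer its own codebook of $K=2^{hB}$ independent uniform unit vectors. Put $c_0=v$. Layer $\ell$ writes the index of the codeword $c_\ell$ that has the largest inner product with $U_\ell c_{\ell-1}$. Let $r$ be the expected value of this largest inner product. By rotational symmetry, the mean of $c_\ell$ over the $\ell$-th codebook is $rU_\ell c_{\ell-1}$. So $\hat x=r^{-n}c_n$ is unbiased, and it remains to prove $r\ge(1-4^{-B^-})^{1/2}$.

Let $s=4^{-B}(2h)^{4/(h-1)}$, so $s<4^{-B^-}<1$. For a unit vector $u$, the cap $\{c:\ip uc\ge\sqrt{1-s}\}$ projects onto an $(h-1)$-dimensional ball of radius $\sqrt s$. If $\omega_d$ is the volume of the unit $d$-ball, the sphere has area $h\omega_h\le2h\omega_{h-1}$. The cap therefore has probability at least $s^{(h-1)/2}/(2h)$. Since
\[
Ks^{(h-1)/2}/(2h)=2^B\cdot2h\ge2Bh,
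\]
the codebook misses the cap with probability at most $\delta=e^{-2Bh}$. Hence $r\ge\sqrt{1-s}-2\delta$. Moreover,
\[
4^{-B^-}-s\;\ge\;4^{-B}\bigl(2^{4/(h-1)}-1\bigr)\;\ge\;4^{-B}\,\frac{4\ln2}{h-1}\;\ge\;4^{-B}\cdot4e^{-2(h-1)}\;\ge\;4\delta .
\]
In particular $1-s>4\delta$, so $\sqrt{1-s}>2\delta$ and $r>0$. Finally, $r^2\ge1-s-4\delta\ge1-4^{-B^-}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}
\begin{proof}
Put $\kappa=\phi(B^+)$. We prove the lower bound for each fixed value of the seed.

\paragraph{Step 1: Unrolling.}
The iterate $w_T$ is a linear combination of $g_1,\dots,g_N$ with fixed coefficients. This remains true with momentum or averaging. Since $a_k$ is a sign, every function of $a_k$ is affine. We can therefore write
\[
w_T=\sum_{k=1}^N(\alpha_k+a_kc_k),
\]
where $\alpha_k,c_k\in\R^h$ are functions of $\Pi_k$.

\paragraph{Step 2: Orthogonal decomposition.}
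We have
\[
\nabla f(w_T)=\sum_k\alpha_k+\theta\Bigl(\sum_kc_k-x\Bigr)+\sum_k(a_k-\theta)c_k .
\]
The variables $1,\theta,a_1-\theta,\dots,a_N-\theta$ are orthogonal in $L^2$ and jointly independent of the weights. Their second moments are $1,\tau^2,\sigma_S^2,\dots,\sigma_S^2$. Hence
\begin{equation}\label{eq:split}
\E\|\nabla f(w_T)\|^2\ge\tau^2\,\E\Bigl\|\sum_kc_k-x\Bigr\|^2+\sigma_S^2\sum_k\E\|c_k\|^2 .
\end{equation}

\paragraph{Step 3: Signal against noise.}
Let $z_k=\E\ip{c_k}x$ and $z=\sum_kz_k$. Since $z_k=\E\ip{c_k}{\E[x\mid\Pi_k]}$, Lemma~\ref{lem:retain} and Cauchy--Schwarz give $z_k^2\le\kappa\,\E\|c_k\|^2$. Thus $\sum_k\E\|c_k\|^2\ge z^2/(N\kappa)$. Since $\E\|x\|^2=1$, Cauchy--Schwarz also gives $\E\|\sum_kc_k-x\|^2\ge(1-z)^2$. The right side of \eqref{eq:split} is therefore at least
\[
\min_{z\in\R}\Bigl\{\tau^2(1-z)^2+\frac{\sigma_S^2z^2}{N\kappa}\Bigr\}=\Bigl(\frac1{\tau^2}+\frac{N\kappa}{\sigma_S^2}\Bigr)^{-1}.
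\]

\paragraph{Step 4: The upper bound.}
Take $g_k=a_k\hat x_k$, using independent copies of the pass in Lemma~\ref{lem:code}. Given the weights and $\theta$, the $g_k$ are independent, with mean $\theta x$ and variance $V=\|\hat x\|^2-\tau^2\le1/\phi(B^-)$. Let $N_0=V/\tau^2$ and $\eta_t=1/(t+1+N_0/b)$. By induction, $w_T=\sum_kg_k/(N+N_0)$. Consequently
\[
\E\|w_T-\theta x\|^2=\frac{NV+N_0^2\tau^2}{(N+N_0)^2}=\Bigl(\frac1{\tau^2}+\frac NV\Bigr)^{-1},
\]
which proves \eqref{eq:upper}. With exact backward passes, Steps 1--3 apply with $\kappa=1$, and Step 4 applies with $\hat x=x$ and $V=\sigma_S^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pool}}\label{app:pool}
\begin{proof}
Let $X=U_n\cdots U_1[v_1\cdots v_b]$ and $h_b=h-\frac{b+1}2$. Write $s_j(\cdot)$ for the $j$-th largest singular value. We use the inequality
\begin{equation}\label{eq:horn}
\sum_{j\le b}s_j(M_n\cdots M_1)^2\le\sum_{j\le b}\prod_\ell s_j(M_\ell)^2
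\end{equation}
for square matrices. It follows from Horn's inequality $\prod_{j\le k}s_j(MM')\le\prod_{j\le k}s_j(M)s_j(M')$, because weak log-majorization implies weak majorization \citep[Section~3.3]{horn}.

\paragraph{Step 1: Retained signal.}
Fix the seed and a transcript, with $\nu_\ell$ and $\Lambda$ as in \eqref{eq:rect}. Put $M_\ell=\E_{\nu_\ell}U$ and write $s_j(M_\ell)^2=1-4^{-\beta_{\ell j}}$. Both $h-j$ and $\beta_{\ell j}$ are nonincreasing in $j$. Lemma~\ref{lem:entropy} and Chebyshev's sum inequality give
\[
\Lambda\ge\sum_\ell\sum_{j\le b}(h-j)\beta_{\ell j}\ge h_b\sum_\ell\sum_{j\le b}\beta_{\ell j}.
\]
The conditional mean of $X$ is $M_n\cdots M_1[v_1\cdots v_b]$. As the $v_k$ are orthonormal, its squared Frobenius norm is at most the left side of \eqref{eq:horn}. Concavity of $\ln(1-4^{-\beta})$, followed by concavity and monotonicity of $\bphi$, gives
\[
\frac1b\bigl\|\E[X\mid\Pi,R]\bigr\|_F^2\le\frac1b\sum_{j\le b}\phi\Bigl(\frac1n\sum_\ell\beta_{\ell j}\Bigr)\le\bphi\Bigl(\frac\Lambda{nbh_b}\Bigr).
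\]
Transcripts are prefix-free, so $\E\Lambda=H(\Pi\mid R)\le bnhB$. By Jensen's inequality, the right side has expectation at most $\kappa$. The $a_k$ are orthonormal, so $\|\nabla W\|_F^2=1/b$, and $\bar G=\E[\nabla W\mid\Pi,R]$ satisfies $\E\|\bar G\|_F^2\le\kappa/b$.

\paragraph{Step 2: Error bounds.}
The conditional mean minimizes squared error, so $\E\|G-\nabla W\|_F^2\ge(1-\kappa)/b$. If $G$ is unbiased, then $1/b=\E\ip G{\nabla W}=\E\ip G{\bar G}$. Cauchy--Schwarz gives $\E\|G\|_F^2\ge1/(b\kappa)$, and subtracting $1/b$ gives the second bound.

\paragraph{Step 3: Attainment.}
If $B\ge B_\star$, apply Lemma~\ref{lem:code} to each sample. Otherwise let $\beta=\lceil hB_\star\rceil/h$. Keep each sample independently with probability $B/\beta$, using the seed. For a kept sample, run Lemma~\ref{lem:code} at $\beta$ bits and multiply the output by $\beta/B$. For a discarded sample, output zero. The expected length is $nhB$ per sample, and the second moment is at most $\beta/(B\phi(\beta^-))$.

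In both cases the outputs $\hat x_k$ are unbiased, and \eqref{eq:envelope} gives
\begin{equation}\label{eq:subsample}
\E_R\|\hat x_k\|^2\le(1+o(1))/\bphi(B)\qquad(h\to\infty).
\end{equation}
So $G=\frac1b\sum_ka_k\hat x_k^\top$ attains the unbiased bound in the limit, and $\bphi(B)\,G$ attains the other.
\end{proof}

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}
\begin{proof}
Define $m_k=\E[x_k\mid\Pi,R,U^{(<k)}]$. Let $S=N\bphi(B^+)$ for a pooled pass, and $S=N\phi(B^+)$ for separate passes.

\paragraph{Step 1: Total retained signal.}
We show that $\sum_k\E\|m_k\|^2\le S$. For separate passes, $m_k=\E[x_k\mid\Pi_k,R]$, and Lemma~\ref{lem:retain} applies.

For a pooled pass, the $n$ blocks $(U_\ell^{(1)},\dots,U_\ell^{(N)})$ are independent given $(\Pi,R)$, by the product-set argument of Appendix~\ref{app:retain}. Conditioning on a part of each block preserves independence. Given $(\Pi,R,U^{(<k)})$, the law of $U^{(k)}$ is thus a product $\bigotimes_\ell\nu_{k\ell}$. Put $\Lambda_k=\sum_\ell D(\nu_{k\ell}\|\mu)$. Since $U^{(k)}$ is independent of $(R,U^{(<k)})$, the chain rule gives
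\[
\sum_k\E\Lambda_k=\sum_kI\bigl(U^{(k)};\Pi\mid R,U^{(<k)}\bigr)\le H(\Pi\mid R)\le NnhB .
\]
By \eqref{eq:product}, $\|m_k\|^2\le\bphi\bigl(\Lambda_k/(n(h-1))\bigr)$. Jensen's inequality proves the claim.

\paragraph{Step 2: Information about $\vartheta$.}
From here on, entropies are in nats. A sign with mean $z$ has entropy $\ln2-d(z)$, where $z^2/2\le d(z)\le z^2$ by Pinsker's inequality and the $\chi^2$ bound.

Draw $\vartheta$ uniformly from $\{-s,s\}^h$, where $s^2=h/(4S+h^2)$. Then $\|\vartheta\|\le1$, and $\vartheta$ is independent of the matrices, the seed and the transcript. Let $O=(\Pi,R,a_1,\dots,a_N)$. The inputs $a_{<k}$ are generated from $(\vartheta,U^{(<k)})$ and independent noise. So, given $(\vartheta,\Pi,R,U^{(<k)},a_{<k})$, the sign $a_k$ has mean $\ip\vartheta{m_k}$. Conditioning reduces entropy, and hence
\begin{align*}
I(\vartheta;O)&\le N\ln2-H(a_1,\dots,a_N\mid\vartheta,\Pi,R)\\
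&\le\sum_k\E\,d(\ip\vartheta{m_k})\le\sum_k\E\ip\vartheta{m_k}^2\le s^2S .
\end{align*}
The last inequality uses the independence of $m_k$ and $\vartheta$.

\paragraph{Step 3: Estimation error.}
The coordinates of $\vartheta$ are independent, so
\[
I(\vartheta;O)\ge\sum_iI(\vartheta_i;O)\ge\frac{\E\|\E[\vartheta\mid O]\|^2}{2s^2}.
\]
Thus $\E\|\E[\vartheta\mid O]\|^2\le2s^4S\le s^2h/2$. Since $\|\vartheta\|^2=s^2h$ and $w$ is a function of $O$,
\[
\E\|\nabla f(w)\|^2=\frac{\E\|hw-\vartheta\|^2}{h^2}\ge\frac{s^2}{2h}=\frac1{8S+2h^2}.
\]
Some value of $\vartheta$ has at least this average error.

\paragraph{Step 4: Upper bounds.}
SGD with $\eta_t=1/(t+1)$ returns the average of the $N$ contributions $a_k\hat x_k$. For independent unbiased passes, these are independent with mean $\vartheta/h$. The error is therefore at most $\E\|\hat x_1\|^2/N$. Now apply Lemma~\ref{lem:code} or \eqref{eq:subsample}.
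\end{proof}

\section{Proof of Proposition~\ref{prop:other}}\label{app:other}
\begin{proof}
Fix the seed. Let $\Pi_{\le\ell}$ be the first $\ell$ messages, and put $m_\ell=\E[J_\ell\cdots J_1v\mid\Pi_{\le\ell}]$ and $e_\ell^2=\E\|m_\ell\|^2$. Given $\Pi_{<\ell}$, the matrix $J_\ell$ keeps its original law, is independent of the earlier matrices, and determines message $\ell$. Therefore
\begin{equation}\label{eq:rec}
m_\ell=\E[J_\ell m_{\ell-1}\mid\Pi_{\le\ell}].
\end{equation}

\paragraph{Step 1: Residual blocks.}
Here $m_\ell=\sqrt{1-\lambda_\ell}\,m_{\ell-1}+\sqrt{\lambda_\ell}\,\E[U_\ell m_{\ell-1}\mid\Pi_{\le\ell}]$. The cross term in $\|m_\ell\|^2$ has mean zero, because $\E U_\ell=0$. Apply Lemma~\ref{lem:retain} with one layer, conditionally on $\Pi_{<\ell}$, to get
\[
e_\ell^2\le\bigl(1-\lambda_\ell+\lambda_\ell(1-4^{-B^+})\bigr)e_{\ell-1}^2 .
\]
This proves the bound in (a).

For the unbiased pass, let $\hat x_0=v$ and $\hat x_\ell=\sqrt{1-\lambda_\ell}\,\hat x_{\ell-1}+\sqrt{\lambda_\ell}\,y_\ell$. Here $y_\ell$ is the one-layer estimate of $U_\ell\hat x_{\ell-1}$ from Lemma~\ref{lem:code}, scaled by the public norm $\|\hat x_{\ell-1}\|$. The cross term again has mean zero, and $\|y_\ell\|^2\le\|\hat x_{\ell-1}\|^2/(1-4^{-B^-})$. Multiplying over layers gives the stated second moment.

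\paragraph{Step 2: Gaussian coupling for binary weights.}
Put $\rho=1-4^{-B}$. Condition on $\Pi_{<\ell}$, and write $m=m_{\ell-1}$ and $Y=J_\ell m$. We generate the signs in row $i$ by Skorokhod embedding in an independent Brownian motion $\xi_i$. Let it successively exit intervals of half-widths $|m_1|,\dots,|m_h|$, each centered at its current position. Signs with $m_j=0$ are drawn separately.

Then $Y_i=h^{-1/2}\xi_i(T_i)$ for a stopping time $T_i$. The exit time of $[-1,1]$ has mean $1$ and variance $\frac23$, so $T_i$ has mean $\|m\|^2$ and variance $\frac23\|m\|_4^4$. Put $Z_i=h^{-1/2}\xi_i(\|m\|^2)$. Then $Z\sim\mathcal N(0,\|m\|^2I/h)$, and It\^o's isometry gives
\[
\E\|Y-Z\|^2=\E\bigl|T_1-\|m\|^2\bigr|\le\sqrt{2/3}\,\|m\|_4^2 .
\]
By the Gaussian rate-distortion bound \citep[Chapter~10]{cover}, every random variable $M$ with at most $2^{hB}$ values satisfies $\E\|Z-\E[Z\mid M]\|^2\ge4^{-B}\|m\|^2$. Equivalently, $\E\|\E[Z\mid M]\|^2\le\rho\|m\|^2$. Take $M$ to be message $\ell$. Removing the conditioning and applying the triangle inequality in $L^2$ to \eqref{eq:rec} gives
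\[
e_\ell\le\sqrt\rho\,e_{\ell-1}+\bigl(\sqrt{2/3}\;\E\|m_{\ell-1}\|_4^2\bigr)^{1/2}.
\]

\paragraph{Step 3: Conditional means are spread out.}
For every fixed $m$ we have $\E\|J_\ell m\|_4^4\le3\|m\|^4/h$. For $\ell\ge2$, \eqref{eq:rec} and Jensen's inequality therefore give
\[
\E\|m_{\ell-1}\|_4^2\le\E\|J_{\ell-1}m_{\ell-2}\|_4^2\le\sqrt{3/h}\;e_{\ell-2}^2 .
\]
Also $\|m_0\|_4^2=h^{-1/2}$. With $\delta=(2/h)^{1/4}$, we obtain
\[
e_0=1,\qquad e_1\le\sqrt\rho+\delta,\qquad e_\ell\le\sqrt\rho\,e_{\ell-1}+\delta\,e_{\ell-2}\quad(\ell\ge2).
\]
The number $q=\sqrt\rho+\delta/\sqrt\rho$ satisfies $q\ge e_1$ and $q^2\ge\sqrt\rho\,q+\delta$, so $e_n\le q^n$ by induction. Since $\delta\le\frac34\le\rho$, we have $q^2\le\rho+3\delta\le\rho+4h^{-1/4}$. This proves the bound in (b).

\paragraph{Step 4: SGD.}
Steps 1--3 of Appendix~\ref{app:sgd} use only the bound on the retained signal and the identity $\E\|x\|^2=1$. This identity holds in both cases, so \eqref{eq:lower} follows with $\kappa$ in place of $\phi(B^+)$.
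\end{proof}

\end{document}
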